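# THE PRICE OF CONFLUENCE: A SHARP FACTOR OF FOUR FOR FIXED POINTS OF AVERAGED TRAJECTORIES ON CONVEX TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task learning by confluence, as in LOGIC, trains one model copy per task for $T$ steps and then moves the shared model toward the weighted centroid of the copies. In general this update is not the gradient of any objective. We ask whether it nevertheless optimizes something approximately. It does: the objective is the *adaptation cost*, a weighted sum of Moreau envelopes at the time scale of one window. For nonnegative convex $\beta$-smooth losses, plain gradient steps of size at most $1/\beta$, and any $T\ge2$, every fixed point minimizes this cost within a factor of $4$, with no assumption on task conflict. The worst-case factor is $4-(16+o(1))/\ln T$. The same factor governs the long-run average cost when the task weights vary slowly. If the weights vary arbitrarily and the shared model jumps to the centroid, the worst case is $(1+o(1))\ln^2T$. In contrast, there are two strongly convex quadratic tasks on which every Pareto-stationary point loses a factor of at least $T/13$.

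## 1 INTRODUCTION

Multi-task learning (MTL) trains one shared model for several objectives. Most MTL optimizers combine task gradients taken at a common point and aim for Pareto stationarity (Sener & Koltun, 2018). LOGIC (Anonymous, 2027) instead lets each task train its own copy for a window of $T$ steps and steers the shared model toward the centroid of the copies.

The analysis of LOGIC expands a window to second order and finds a term that a single trajectory with nonnegative weights cannot produce. It does not show that the term is useful. The expansion also breaks down in the reported runs, where this term ends about 7 and 70 times larger than the first-order term. The motivating idea, that confluence finds a model close to good solutions of every task, is left without a theorem.

We ask: *is there an objective that confluence approximately minimizes at every window length, and that gradient compromise does not?* For nonnegative smooth convex losses and plain gradient steps there is one. We call the approximation factor the **price of confluence**. We prove three things about it.

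- **A constant price.** Every fixed point minimizes the adaptation cost within a factor of $4$. The bound is independent of the conflict, the conditioning, the dimension and the number of tasks.
- **Sharp dependence on the window and the weights.** The worst-case price is $4-(16+o(1))/\ln T$ for slowly varying weights. It is $(1+o(1))\ln^2T$ for arbitrary weights with full outer steps. Two tasks in the plane give both lower bounds.
- **A separation from gradient compromise.** The best Pareto-stationary point can lose a factor of order $T$ on the same objective.

## 2 Related Work

**Fixed Points of Local Training.** With constant weights and plain steps, confluence is the iteration behind FedAvg (McMahan et al., 2017) and Reptile (Nichol et al., 2018). Its fixed points need not be stationary for the average loss (Pathak & Wainwright, 2020).

*Exact descriptions* exist for quadratics, where the iteration descends a surrogate loss (Charles & Konečný, 2021). In general the update is not a gradient field (Charles & Rush, 2022). *Bias bounds* estimate the distance from the fixed point to the joint minimizer under contraction or strong convexity (Malinovsky et al., 2020; Mangold et al., 2025), with finer results for quadratics (Patel et al., 2024; Wang, 2026). These bounds depend on heterogeneity and conditioning. Our guarantee concerns a different objective and depends on neither.

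**Moreau Envelopes and Meta-Learning.** The objective itself is known. Methods that add a proximal penalty to each local problem minimize it by design (Zhou et al., 2019; Dinh et al., 2020). Mishchenko et al. (2023) treat first-order MAML as an inexact gradient method for it when the envelope parameter is at most of order $1/\beta$. Here that parameter can be $T/\beta$ for any $T$, and the copies feel no penalty. Khodak et al. (2019) bound the within-task regret of Reptile-type methods by the spread of the task optima, using quadratic growth for the last-iterate variant. Our Proposition 2(b) is close to theirs in spirit. We know of no earlier constant-factor guarantee for the shared model on general smooth convex tasks at all window lengths, and of no matching lower bound.

**Techniques.** Our window inequality is a discrete relative of the time-weighted energy estimates of Brezis (1973) and Güler (1991). Summing a per-task inequality at an equilibrium follows the smoothness method for the price of anarchy (Roughgarden, 2015). Smoothing a piecewise linear function is a standard way to build hard instances (Guzmán & Nemirovski, 2015).

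## 3 The Proposed Objective

**Assumptions.** Unless stated otherwise:

(A1) Each loss $\mathcal L_k:\mathbb R^p\to[0,\infty)$, $k=1,\dots,K$, is convex with a $\beta$-Lipschitz gradient.

(A2) Each copy takes $T\ge2$ exact gradient steps of size $0<\eta\le1/\beta$. We write $\lambda=\eta T$.

The guarantees are strongest when each loss is shifted to have infimum zero.

**Confluence.** Let $\Phi_k(\theta)$ be copy $k$ after one window started at $\theta$, and let $d_k(\theta)=\theta-\Phi_k(\theta)$. Given weights $c^n$ in the simplex and an outer step $\gamma\in(0,1]$, round $n$ is

$$\theta_{n+1}=\theta_n-\gamma g_n,\qquad g_n=\sum_k c_k^n\,d_k(\theta_n).\tag{1}$$

At $\gamma=1$ the shared model jumps to the centroid. A *confluence point* for weights $c$ is a solution of $\sum_kc_kd_k(\theta)=0$. A point is *Pareto-stationary* if some convex combination of the task gradients vanishes there.

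**Adaptation Cost.** Define

$$A_k(\theta)=\min_y\big\{\|y-\theta\|^2+2\lambda\mathcal L_k(y)\big\},\qquad A_c=\sum_kc_kA_k.\tag{2}$$

Thus $A_k$ is $2\lambda$ times the Moreau envelope of $\mathcal L_k$. It is small when a good model for task $k$ lies near $\theta$. As $\lambda\to0$, $A_k/(2\lambda)$ tends to $\mathcal L_k$. If $\min\mathcal L_k=0$, then as $\lambda\to\infty$, $A_k$ increases to the squared distance from the task's solution set.

**Price.** Write $\operatorname{av}x_n=\limsup_{N\to\infty}\frac1N\sum_{n<N}x_n$. The *price* of a run is the infimum of all $C\ge0$ such that

$$\operatorname{av}A_{c^n}(\theta_n)\le C\operatorname{av}A_{c^n}(z)\quad\text{for every fixed }z.$$

For a run resting at a confluence point $\theta$, it is the ratio $A_c(\theta)/\inf A_c$ whenever the denominator is positive.

**Slowly Varying Weights.** The weights are *$\delta$-slow* if $c_k^{n+1}\le(1+\delta)c_k^n$ and $c_k^n\le(1+\delta)c_k^{n+1}$ for all $k$ and all large $n$. They are *slowly varying* if they are $\delta$-slow for every $\delta>0$. This includes constant weights, weights with a positive limit, and some weights that never converge.

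## 4 Results

### 4.1 Worst-Case Price

Let $H_j=\sum_{i=1}^j1/i$, and let $m$ be the largest integer with $mH_m\le T+1$. Then $H_m=\ln T-\ln\ln T+O(1)$. Set

$$\epsilon_T=\frac2{8+\ln T},\qquad \epsilon_T'=\frac2{H_m},\qquad C_T=\frac4{(1+\epsilon_T)^2}<4.$$

Table 1: **Worst-case factor lost in adaptation cost under (A1)–(A2).** The bounds are Propositions 2–6 of Appendix A.1.

| Shared model | Upper bound | Lower bound | As $T\to\infty$ |
|---|---|---|---|
| Confluence point, or run with slowly varying weights | $\frac4{(1+\epsilon_T)^2}$ | $\frac T{T+1}\frac4{(1+\epsilon'_T)^2}$ | $4-\frac{16+o(1)}{\ln T}$ |
| Arbitrary weights, fixed $\gamma<1$ | $\frac4{(1-\gamma+\epsilon_T)^2}$ | $\frac T{T+1}\frac4{(1-\gamma+\epsilon'_T)^2}$ | $\frac{4-o(1)}{(1-\gamma)^2}$ |
| Arbitrary weights, $\gamma=1$ | $(8+\ln T)^2$ | $\frac T{T+1}H_m^2$ | $(1+o(1))\ln^2T$ |
| Best Pareto-stationary point, strongly convex tasks | $T+1$ | $T/13$ | $\Theta(T)$ |

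At $T=1000$, the worst-case price of a confluence point lies between $2.19$ and $3.11$. On quadratics it never exceeds $9/8$, so the true constant cannot be seen in the quadratic model.

### 4.2 Guarantees for Individual Tasks

No model improves the adaptation cost of every task by more than a factor $C_T$ over a confluence point. Conversely, suppose the tasks are strongly convex and $z$ is any model. Then some weights have a confluence point whose cost is at most $C_T$ times that of $z$ on every task at once (Proposition 2).

### 4.3 Comparison with Gradient Compromise

The last row of Table 1 applies to every method whose limits are Pareto-stationary, however it chooses its weights. The gap also appears in ordinary loss after fine-tuning. On one instance, a window of fine-tuning leaves average loss at least $1/128$ from any Pareto-optimal model, and at most $1/(2T)$ from the confluence point (Proposition 6).

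## 5 Discussion

On smooth convex tasks, confluence keeps the shared model within a constant factor of the best position from which to reach good task solutions. Long windows and strong conflict do not weaken this guarantee. Rapidly changing weights can weaken it, and either slow weights or a damped outer step restores a constant.

Adaptation cost is not the loss of the shared model itself. For that loss, $\mathcal L_c=\sum_kc_k\mathcal L_k$, the multiplicative bound we obtain at a confluence point is only $\mathcal L_c(\theta)\le4(T+1)\inf\mathcal L_c$. Our results identify what the mechanism optimizes in the convex case. They do not explain the test accuracy of deep networks trained with LOGIC.

# A Appendix

## A.1 Theoretical Analysis

**Purpose and roadmap.** Proposition 1 is an inequality for one task and one window. It yields upper bounds for confluence points, arbitrary weights and slow weights (Propositions 2–4). Proposition 5 gives the lower bounds, Proposition 6 the separation, and Proposition 7 an extension to sampling noise.

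**Setup and notation.** The cost actually paid by copy $k$ is

$$\hat A_k(\theta)=\|d_k(\theta)\|^2+2\lambda\mathcal L_k(\Phi_k(\theta))\ \ge\ A_k(\theta).$$

We prove the main upper bounds for this larger quantity. Put $\hat A_c=\sum_kc_k\hat A_k$ and $\alpha_n=\hat A_{c^n}(\theta_n)$.

We use two standard facts. First, if $f$ is convex with a $(1/\eta)$-Lipschitz gradient and $s(x)=\eta\nabla f(x)$, then for all $x,y$ (Nesterov, 2004, Theorem 2.1.5)

$$2\eta\big(f(y)-f(x)\big)\ge2\langle s(x),y-x\rangle+\|s(x)-s(y)\|^2.\tag{3}$$

Second, if $F$ is finite and convex, then $f(x)=\min_q\{F(q)+\frac12\|q-x\|^2\}$ is convex with a $1$-Lipschitz gradient. Moreover $x-\nabla f(x)=\operatorname{prox}_F(x)$, the unique $q$ with $x-q\in\partial F(q)$ (Bauschke & Combettes, 2017).

### A.1.1 What one window guarantees

**Proposition 1 (window inequality).** *Under (A1)–(A2), for every task $k$ and all $\theta,y$, with $d=d_k(\theta)$,*

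$$2\langle d,\theta-y\rangle\ge(1+\epsilon_T)\|d\|^2+2\lambda\big(\mathcal L_k(\Phi_k(\theta))-\mathcal L_k(y)\big).\tag{4}$$

**Proof.** Let $f=\mathcal L_k$, $x_0=\theta$, $s_t=s(x_t)$, $x_{t+1}=x_t-s_t$ and $f_t=f(x_t)$. Applying (3) to the pair $(x_{t+1},x_t)$ gives

$$2\eta(f_t-f_{t+1})\ge\|s_t\|^2+\|s_{t+1}\|^2.$$

Hence

$$2\eta\sum_{t<T}(f_t-f_T)=2\eta\sum_{t<T}(t+1)(f_t-f_{t+1})\ge\sum_{t<T}(2t+1)\|s_t\|^2.$$

Applying (3) to the pair $(x_t,y)$ gives

$$\|x_t-y\|^2-\|x_{t+1}-y\|^2\ge2\eta(f_t-f(y))+\|s_t-s(y)\|^2-\|s_t\|^2.$$

Sum over $t<T$. The left side becomes $2\langle d,\theta-y\rangle-\|d\|^2$. Since $\|s_0-s(y)\|^2+\|s_1-s(y)\|^2\ge\frac12\|s_0-s_1\|^2$, the right side is at least $2\lambda(f_T-f(y))+Q$, where

$$Q=\tfrac12\|s_0-s_1\|^2+\sum_{t=1}^{T-1}2t\|s_t\|^2.$$

Finally $d=(s_0-s_1)+2s_1+\sum_{t=2}^{T-1}s_t$, so Cauchy–Schwarz gives

$$\|d\|^2\le\Big(2+2+\sum_{t=2}^{T-1}\frac1{2t}\Big)Q\le\frac Q{\epsilon_T}.\qquad\square$$

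**Corollary 1.1 (per-task certificate).** *Let $\rho\in[0,1]$ and $a=1+\epsilon_T-\rho$. For all $\theta,z$, with $d=d_k(\theta)$,*

$$\frac a2\hat A_k(\theta)\le\frac2aA_k(z)+2\langle d,\theta-z\rangle-\rho\|d\|^2.\tag{5}$$

**Proof.** Let $y$ attain the minimum in $A_k(z)$. Add $2\langle d,y-z\rangle\ge-\frac a2\|d\|^2-\frac2a\|y-z\|^2$ to (4) to obtain

$$2\langle d,\theta-z\rangle-\rho\|d\|^2\ge\frac a2\|d\|^2+2\lambda\mathcal L_k(\Phi_k(\theta))-\frac2a\|y-z\|^2-2\lambda\mathcal L_k(y).$$

The claim follows because $\mathcal L_k\ge0$ and $a/2\le1\le2/a$. □

**Reading.** The vector $d_k$ need not be a gradient. Inequality (5) says that it acts as a subgradient of the adaptation cost up to a multiplicative loss. This property survives averaging over tasks.

### A.1.2 Confluence points

**Proposition 2 (approximate optimality).** *Assume (A1)–(A2) and let $z$ be any model.*

- *(a) Every confluence point $\theta$ for weights $c$ satisfies $\hat A_c(\theta)\le C_TA_c(z)$.*
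- *(b) Its copies satisfy $\sum_kc_k\mathcal L_k(\Phi_k(\theta))\le A_c(z)/(2\lambda)\le\mathcal L_c(z)$.*
- *(c) If all tasks are strongly convex, some weights have a confluence point $\theta$ with $\hat A_k(\theta)\le C_TA_k(z)$ for every $k$.*

**Proof.** *(a)* Average (5) with $\rho=0$. The inner products cancel.

*(b)* With $y$ as in Corollary 1.1, add $2\langle d,y-z\rangle\ge-\|d\|^2-\|y-z\|^2$ to (4). This gives $2\langle d,\theta-z\rangle\ge2\lambda\mathcal L_k(\Phi_k(\theta))-A_k(z)$. Average over $k$. The second inequality follows by taking $y=z$ in the definition of $A_k(z)$.

*(c)* Each $\Phi_k$ is a contraction. So every $c$ has a unique confluence point $\theta(c)$, which is continuous in $c$. Set $h_k(c)=\langle d_k(\theta(c)),\theta(c)-z\rangle$, so that $\sum_kc_kh_k(c)=0$.

Following Nash (1951), apply Brouwer's theorem to $c\mapsto(c+h^+)/(1+\sum_jh_j^+)$, where $h^+$ is the positive part. At a fixed point, $h_k^+=c_k\sum_jh_j^+$. Multiplying by $h_k$ and summing gives $\sum_k(h_k^+)^2=0$. Thus every $h_k\le0$, and (5) with $\rho=0$ gives the claim. □

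**Remark (quadratics).** For quadratic losses with minimum zero, $A_c(\theta)\le\frac98A_c(z)$ at every confluence point. To see this, fix a task and a Hessian eigendirection with eigenvalue $h$. Let $e,e'$ be the coordinates of $\theta,z$ relative to a minimizer of that task. The direction contributes $Pe^2$ to $A_k(\theta)$ and $Qe$ to $d_k(\theta)$, where

$$P=\frac{\lambda h}{1+\lambda h},\qquad Q=1-(1-\eta h)^T,\qquad P\le Q\le\min(1,\lambda h)\le2P.$$

Since $(Q-P)(Q-2P)\le0$, minimizing over $e'$ shows that $2Qe(e-e')+\frac32Pe'^2\ge\frac43Pe^2$. Sum over directions and average over tasks. The first term cancels.

### A.1.3 Weights that change

Average (5) with weights $c^n$, use $\sum_kc_k^n\|d_k(\theta_n)\|^2\ge\|g_n\|^2$, and expand $\|\theta_{n+1}-z\|^2$ by (1). For $\rho\in[0,1]$ and $a=1+\epsilon_T-\rho$, this gives

$$\frac a2\alpha_n\le\frac2aA_{c^n}(z)+\frac{\|\theta_n-z\|^2-\|\theta_{n+1}-z\|^2}\gamma+(\gamma-\rho)\|g_n\|^2.\tag{6}$$

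**Proposition 3 (arbitrary weights).** *Assume (A1)–(A2) and put $a=1-\gamma+\epsilon_T$. For every sequence of weights, every $z$ and every $N$,*

$$\sum_{n<N}\alpha_n\le\frac4{a^2}\sum_{n<N}A_{c^n}(z)+\frac{2\|\theta_0-z\|^2}{a\gamma}.$$

*In particular, the price is at most $4/a^2$.*

**Proof.** Take $\rho=\gamma$ in (6) and sum. □

**Proposition 4 (slow weights).** *Assume (A1)–(A2) and put $\kappa=1-\gamma+1/(3T)$. If the weights are $\delta$-slow with $0<52\,\delta^{1/3}\le\kappa$, the price is at most*

$$\frac4{(1+\epsilon_T)\big(1+\epsilon_T-52\,\delta^{1/3}/\kappa\big)}.$$

*For slowly varying weights it is therefore at most $C_T$, for every $\gamma\in(0,1]$.*

**Proof.** On nonnegative sequences, $\operatorname{av}$ is subadditive and invariant under shifts. We may therefore assume that the slowness condition holds from round $0$. Proposition 3 shows that $\bar\alpha=\operatorname{av}\alpha_n$ is finite. Note that $\delta\le1$, $\kappa\le3/2$, $\kappa\le1-\gamma+\epsilon_T$ and $\|g_n\|^2\le\alpha_n$.

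*Step 1: the pseudo-gradient changes slowly.* Adding (3) to itself with $x$ and $y$ exchanged gives $\langle s(x)-s(y),x-y\rangle\ge\|s(x)-s(y)\|^2$. So each gradient step reduces the squared distance between two copies of one task by at least $\|s_t-s_t'\|^2$. Summing over a window and using Cauchy–Schwarz gives

$$2\langle d_k(\theta)-d_k(\theta'),\theta-\theta'\rangle\ge(1+1/T)\|d_k(\theta)-d_k(\theta')\|^2.$$

Take $\theta=\theta_n$ and $\theta'=\theta_{n+1}$, and average with weights $c^n$. With $\tilde g_n=\sum_kc_k^nd_k(\theta_{n+1})$, Jensen's inequality yields

$$2\gamma\langle g_n-\tilde g_n,g_n\rangle\ge(1+1/T)\|g_n-\tilde g_n\|^2.$$

Expanding the inner product and using $\gamma\le1$, we get $\kappa\|g_n-\tilde g_n\|^2\le\|g_n\|^2-\|\tilde g_n\|^2$.

Slowness gives $|c_k^{n+1}-c_k^n|\le\delta c_k^{n+1}$, so $\|g_{n+1}-\tilde g_n\|\le\delta\sqrt{\alpha_{n+1}}$. Hence

$$\|g_{n+1}\|^2-\|\tilde g_n\|^2\le2\langle g_{n+1},g_{n+1}-\tilde g_n\rangle\le2\delta\alpha_{n+1}.$$

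Telescoping gives $\operatorname{av}\|g_n-\tilde g_n\|^2\le2\delta\bar\alpha/\kappa$, and therefore

$$\operatorname{av}\|g_{n+1}-g_n\|^2\le4\delta\bar\alpha/\kappa+2\delta^2\bar\alpha\le7\delta\bar\alpha/\kappa.\tag{7}$$

*Step 2: the shared model cannot travel far.* Let $\ell=\lceil\delta^{-1/3}\rceil$. For $j<\ell$ we have $A_{c^{n+j}}(\theta_n)\le(1+\delta)^j\alpha_n\le3\alpha_n$. Sum (6) over rounds $n,\dots,n+\ell-1$ with $\rho=\gamma$ and $z=\theta_n$. This gives $\|\theta_{n+\ell}-\theta_n\|^2\le6\gamma\ell\alpha_n/\kappa$. The block mean $\bar g_n=\frac1\ell\sum_{j<\ell}g_{n+j}$ equals $(\theta_n-\theta_{n+\ell})/(\gamma\ell)$, so

$$\gamma\|\bar g_n\|^2\le\frac{6\alpha_n}{\kappa\ell}.\tag{8}$$

*Step 3: the pseudo-gradient is small on average.* By Cauchy–Schwarz,

$$\|g_n-\bar g_n\|^2\le(\ell-1)\sum_{j<\ell-1}\|g_{n+j+1}-g_{n+j}\|^2.$$

Combining this with (7) and (8),

$$\gamma\operatorname{av}\|g_n\|^2\le\Big(\frac{12}\ell+14(\ell-1)^2\delta\Big)\frac{\bar\alpha}\kappa\le\frac{26\,\delta^{1/3}}\kappa\,\bar\alpha.$$

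Now average (6) over rounds with $\rho=0$:

$$\Big(\frac{1+\epsilon_T}2-\frac{26\,\delta^{1/3}}\kappa\Big)\bar\alpha\le\frac2{1+\epsilon_T}\operatorname{av}A_{c^n}(z).\qquad\square$$

**Reading.** Neither proposition assumes that the run converges or that a confluence point exists. Proposition 3 holds along every sequence of weights, so it covers curvature weights computed from noisy Hessian traces. We do not claim that the exponent $1/3$ or the constant $52$ is sharp.

### A.1.4 Matching lower bounds

**Proposition 5 (two tasks in the plane).** *Let $T\ge2$, $\gamma\in(0,1]$ and $\eta=\beta=1$. For each statement below, there are two strongly convex tasks on $\mathbb R^2$, with minimum zero and satisfying (A1), for which it holds from every initial point.*

- *(a) With constant weights $(\frac12,\frac12)$, the run converges to the unique confluence point, and the price is at least $\frac T{T+1}\cdot\frac4{(1+\epsilon_T')^2}$.*
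- *(b) With weights alternating between $(1,0)$ and $(0,1)$, the price is at least $\frac T{T+1}\cdot\frac4{(1-\gamma+\epsilon_T')^2}$.*

**Proof.** Write $H=H_m$, and note that $2\le m\le T$. Put $\rho=0$ for (a) and $\rho=\gamma$ for (b).

*Step 1: a trajectory with harmonic steps.* Let $v_t=H-H_t$ for $0\le t\le m$, with $H_0=0$. Let $w_j=(v_j+v_{j+1})/2$ for $1\le j<m$. For large $R$, define

$$F(u,v)=\frac{v_+}m+\sum_{j=1}^{m-1}\frac{(v-w_ju/R)_+}{j(j+1)}.$$

This function is convex, nonnegative and positively homogeneous. Set

$$b_t=\sum_{j=t}^{m-1}\frac{w_j}{j(j+1)},\qquad u_0=R,\qquad u_t=u_{t-1}+\frac{b_t}R,\qquad x_t=(u_t,v_t).$$

We have $v_t>w_j$ for $j\ge t$ and $v_t<w_j$ for $j<t$. Also $u_t/R\to1$ as $R\to\infty$. So for large $R$, the $j$-th hinge is positive at $x_t$ exactly when $j\ge t$. Since $\frac1m+\sum_{j=t}^{m-1}\frac1{j(j+1)}=\frac1t$,

$$x_{t-1}-x_t=(-b_t/R,\ 1/t)\in\partial F(x_t)\qquad(1\le t\le m).$$

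At $t=m$ we use the subgradient $1$ of $v_+$ at $v=0$. Hence $x_t=\operatorname{prox}_F(x_{t-1})$. As $F(x_m)=0$, further proximal steps do not move. Moreover,

$$\sum_{t=1}^mb_t=\sum_{j=1}^{m-1}\frac{w_j}{j+1}=\sum_{j=1}^{m-1}\frac{v_j^2-v_{j+1}^2}2=\frac{(H-1)^2}2.$$

The displacement after $T$ proximal steps from $x_0=(R,H)$ is therefore $d=\big(-(H-1)^2/(2R),\,H\big)$. It satisfies $2\langle x_0,d\rangle=H^2+2H-1$, and $\|d\|\to H$ as $R\to\infty$. Fix $R$ so large that

$$r:=\frac{2\langle x_0,d\rangle-\rho\|d\|^2}{2\|d\|}\quad\text{satisfies}\quad0<r<\frac H2\,(1-\rho+\epsilon_T').\tag{9}$$

*Step 2: the first task.* For $\mu>0$, let $F_\mu=F+\frac\mu2\|\cdot\|^2$ and

$$\mathcal L_1(x)=\min_q\big\{F_\mu(q)+\tfrac12\|q-x\|^2\big\}.$$

Then $\mathcal L_1$ satisfies (A1) and $\mathcal L_1(0)=0$. A unit gradient step on $\mathcal L_1$ is $\operatorname{prox}_{F_\mu}$, which equals $\operatorname{prox}_F/(1+\mu)$ by homogeneity of $F$. This map is a contraction, so $\mathcal L_1$ is strongly convex.

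The map is also continuous in $\mu$. Fix $\mu$ so small that (9) holds for $d=d_1(x_0)$. From now on $d$ and $r$ refer to this choice.

Minimize first over $y$ in (2). Using $F_\mu\ge v_+/m$ and $(T+1)/m\ge H$,

$$A_1(x_0)=\min_q\Big\{\frac T{T+1}\|q-x_0\|^2+2TF_\mu(q)\Big\}\ge\frac T{T+1}\min_v\big\{(v-H)^2+2Hv_+\big\}=\frac{T}{T+1}H^2.\tag{10}$$

*Step 3: the second task.* Let $\Pi$ be the line through $x_0-\frac\rho2d$ perpendicular to $d$. Let $S$ be the reflection in $\Pi$, and put $\mathcal L_2=\mathcal L_1\circ S$. Then

$$Sx_0=x_0-\rho d,\qquad d_2(Sx_0)=-d,\qquad A_2(Sx_0)=A_1(x_0).$$

The distance from the origin to $\Pi$ is $r$. Let $z$ be the nearest point of $\Pi$ to the origin. Since $\mathcal L_1(0)=0$ and $Sz=z$, we have $A_1(z)=A_2(z)\le r^2$.

In case (a), $d_1(x_0)+d_2(x_0)=0$, so $x_0$ is a confluence point. In case (b), $x_0\to x_0-\gamma d\to x_0$ is a periodic orbit. Every round is a contraction, so every run converges to this point or orbit. Thus $\operatorname{av}A_{c^n}(\theta_n)=A_1(x_0)$, and the price is at least $A_1(x_0)/r^2$. Now apply (9) and (10). □

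**Reading.** Each copy travels almost along a circle around its own minimizer, so it moves far while barely approaching that minimizer. In case (a), the two copies end about twice as far apart as the two minimizers when $T$ is large. Squaring this ratio gives $4$. Steps of length $1/t$ make the Cauchy–Schwarz step of Proposition 1 asymptotically tight, which is why the coefficient of $1/\ln T$ matches as well.

### A.1.5 What Pareto stationarity costs

**Proposition 6 (separation).** *Let $T\ge2$. In (a) and (b), take $\eta=\beta=1$ and $c=(\frac12,\frac12)$.*

- *(a) There are two convex quadratic tasks on $\mathbb R^3$ satisfying (A1) for which $\sum_kc_k\mathcal L_k(\Phi_k(\theta))$ is at least $1/128$ at every Pareto-optimal $\theta$, and at most $1/(2T)$ at the confluence point.*
- *(b) There are two strongly convex quadratic tasks on $\mathbb R^3$ satisfying (A1) for which every Pareto-stationary $\theta$ has $A_c(\theta)\ge\frac T{13}\min A_c>0$.*
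- *(c) Under (A1)–(A2), $A_k\le2\lambda\mathcal L_k\le(T+1)A_k$. Hence, for any weights $c$, a minimizer of $\mathcal L_c$ minimizes $A_c$ within a factor $T+1$, and a confluence point minimizes $\mathcal L_c$ within a factor $4(T+1)$.*

**Proof.** Use coordinates $(u,v_1,v_2)$, and put $\Delta_1=u-1$ and $\Delta_2=u+1$. Define

$$f_k=\tfrac14\Big[\big(\Delta_k-v_k/\sqrt T\big)^2+v_k^2/T\Big].$$

In the variables $(\Delta_k,v_k)$, the Hessian has first diagonal entry $\frac12$, trace at most $1$ and determinant $\frac1{4T}$. Its eigenvalues therefore satisfy $h_+\in[\frac12,1]$ and $h_-\in[\frac1{4T},\frac1{2T}]$. For given $u$, the function $f_k$ is minimized at

$$v_k=\sqrt T\,\Delta_k/2.\tag{11}$$

Also $\frac12(\Delta_1^2+\Delta_2^2)\ge1$ for every $u$.

*(a)* Take $\mathcal L_k=f_k$. Only task $k$ depends on $v_k$, so (11) holds at every Pareto-optimal point. There $f_k=\Delta_k^2/8$.

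Let $e_\pm$ be the eigencoordinates of $(\Delta_k,v_k)$. Then $e_+^2\le4f_k=\Delta_k^2/2$ and $e_+^2+e_-^2=(1+T/4)\Delta_k^2$, so $e_-^2\ge T\Delta_k^2/4$. Consequently

$$f_k(\Phi_k(\theta))\ge\tfrac12h_-(1-h_-)^{2T}e_-^2\ge\frac12\cdot\frac1{4T}\cdot\frac14\cdot\frac{T\Delta_k^2}4=\frac{\Delta_k^2}{128}.$$

The linear part of $d_k$ is positive semidefinite with the same kernel as the Hessian of $f_k$. The two kernels meet only at zero, so there is a unique confluence point. Since $A_k(0)\le1$, Proposition 2(b) gives the bound $1/(2T)$ there.

*(b)* Take $\mathcal L_k=(1-\mu)f_k+\mu f_{3-k}$ with $\mu=1/(100T)$. Both losses are strongly convex with positive minimum. A Pareto-stationary point minimizes a combination of $f_1$ and $f_2$ with positive coefficients, so it satisfies (11). Since $2Tf_k\ge v_k^2/2$,

$$A_k(\theta)\ge(1-\mu)\min_y\big\{(y-v_k)^2+y^2/2\big\}=(1-\mu)\frac{v_k^2}3=(1-\mu)\frac{T\Delta_k^2}{12}.$$

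Thus $A_c(\theta)\ge0.995\,T/12$. Choosing $y=(\pm1,0,0)$ in (2) gives $A_k(0)\le1+2T\mu=1.02$. The ratio exceeds $T/13$.

*(c)* The first inequality follows by taking $y=\theta$ in (2). For the second, nonnegativity and smoothness give $\eta\|\nabla\mathcal L_k(y)\|^2\le2\mathcal L_k(y)$. Smoothness and Cauchy–Schwarz then give

$$2\eta\mathcal L_k(\theta)\le\Big(\sqrt{2\eta\mathcal L_k(y)}+\|\theta-y\|\Big)^2\le\Big(1+\frac1T\Big)\big(2\lambda\mathcal L_k(y)+\|\theta-y\|^2\big).$$

Minimize over $y$ and multiply by $T$. The two consequences follow by chaining these bounds, with Proposition 2(a) for the second. □

**Reading.** On the instance in (b), the iteration (1) with uniform weights converges. For $T>52$ its limit cannot be Pareto-stationary, because every such point violates Proposition 2(a). So convergence of the weights and iterates does not imply Pareto stationarity, contrary to the conditional remark in Appendix A.1.5 of Anonymous (2027). On these instances, any method with a price bounded in $T$ has to leave the Pareto set.

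### A.1.6 Sampling noise

**Proposition 7 (stochastic gradients).** *Assume (A1)–(A2), except that the gradients are conditionally unbiased with conditional variance at most $\sigma^2$. Let $\gamma<1$, and let $c^n$ be chosen before the gradients of round $n$ are sampled. For every $z$ and $N$,*

$$\sum_{n<N}\mathbb E\,A_{c^n}(\theta_n)\le\frac4{(1-\gamma)^2}\sum_{n<N}\mathbb E\,A_{c^n}(z)+\frac{2\|\theta_0-z\|^2}{\gamma(1-\gamma)}+\frac{4N\lambda\eta\sigma^2H_T}{1-\gamma}.$$

**Proof.** Condition on the start of a round and consider one copy, with loss $f$ and iterates $x_t$. Let $y$ be determined by time $t$. Convexity and smoothness give, respectively,

$$\mathbb E\big[\|x_t-y\|^2-\|x_{t+1}-y\|^2\big]\ge\mathbb E\big[2\eta(f(x_t)-f(y))-\eta^2\|\nabla f(x_t)\|^2\big]-\eta^2\sigma^2,$$

$$2\eta\,\mathbb Ef(x_{t+1})\le\mathbb E\big[2\eta f(x_t)-\eta^2\|\nabla f(x_t)\|^2\big]+\eta^2\sigma^2.$$

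Together they yield

$$\mathbb E\big[\|x_t-y\|^2-\|x_{t+1}-y\|^2\big]\ge2\eta\,\mathbb E[f(x_{t+1})-f(y)]-2\eta^2\sigma^2.\tag{12}$$

We now use the suffix argument of Shamir & Zhang (2013). Let $M_j$ be the mean of $\mathbb Ef(x_t)$ over $T-j<t\le T$. Summing (12) over the last $j$ steps with $y=x_{T-j}$ gives $M_j\le\mathbb Ef(x_{T-j})+\eta\sigma^2$. Hence $M_{j+1}\ge M_j-\eta\sigma^2/(j+1)$, and so $M_T\ge\mathbb Ef(x_T)-\eta\sigma^2(H_T-1)$.

Summing (12) over the whole window for a fixed $y$ gives

$$2\,\mathbb E\langle d,\theta-y\rangle\ge\mathbb E\|d\|^2+2\lambda\big(\mathbb Ef(x_T)-f(y)\big)-2\lambda\eta\sigma^2H_T.$$

This is (4) in expectation, with $0$ in place of $\epsilon_T$ and one additive term. The proofs of Corollary 1.1 and Proposition 3 now apply with $a=1-\gamma$, and they multiply that term by $2/a$. □

**Reading.** Dividing by $2\lambda N$ converts the bound to units of loss. For fixed $\gamma$, noise then costs $O(\eta\sigma^2\ln T)$. Sampling one task per round is a permitted choice of weights, so the result covers Reptile on convex tasks.

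### A.1.7 Assumptions versus the implemented algorithm

**Growing windows.** Inequality (6) concerns a single round. For $\gamma<1$, Proposition 3 therefore holds with $a=1-\gamma$ for any window lengths $T_n\ge2$, with round $n$ measured at $\lambda=\eta T_n$.

**A shared model that moves within the window.** Suppose that after each inner step the shared model moves a fraction $\nu\in(0,1]$ toward the current centroid, with fixed weights. An anchor $\theta$ is then a fixed point when $\sum_kc_k\sum_{t=1}^Tp_td_{k,t}=0$. Here $d_{k,t}$ is the $t$-step displacement, and $p_t\propto(1-\nu)^{T-t}$ is a probability vector. Such a point satisfies

$$A_c(\theta)\le\frac T{\bar t}\,C_TA_c(z),\qquad\bar t=\sum_ttp_t\ge\frac T2.$$

To prove this, we use the notation of Proposition 1 and claim that for $1\le t\le T$,

$$2\langle d_{k,t},\theta-y\rangle\ge(1+\epsilon_T)\|d_{k,t}\|^2+2\eta tf_t-2\lambda f(y).$$

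For $t\ge2$ this follows from (4) with window $t$. For $t=1$, combine (3) with the three bounds $2\eta(f_0-f_1)\ge\|s_0\|^2$, $\|s_0-s(y)\|^2\ge\frac12\|s_0\|^2-\|s(y)\|^2$ and $\|s(y)\|^2\le2\eta f(y)$. Since $\|d_{k,t}\|^2+2\eta tf_t\ge\frac tTA_k(\theta)$, the argument of Corollary 1.1, averaged over $k$ and $t$, gives the bound.

**Not covered.** We do not treat nonconvex losses, Adam or momentum in the task copies, or task heads that change during training.

### A.1.8 Summary

*Established under (A1)–(A2).* Confluence points minimize the adaptation cost within a factor $4$. The worst-case price is $4-(16+o(1))/\ln T$ for slowly varying weights, and $(1+o(1))\ln^2T$ for arbitrary weights with $\gamma=1$. For the best Pareto-stationary point of strongly convex tasks, the worst-case factor is $\Theta(T)$.

*Not claimed.* We do not determine the exact worst case at a finite $T$. With changing weights, the bounds concern the average over rounds and not the last iterate.
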